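# A Direct Proof that Input Variances Identify Directed Graph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directions of the links in a network can be inferred from nodal measurements when the variances of the inputs change over time. Shen, Baingana, and Giannakis proved that known, pairwise nonproportional variance profiles determine the adjacency matrix of a linear structural equation model (SEM). Their proof rests on Kruskal's uniqueness theorem for tensor decompositions. This paper proves their theorem at full strength by evaluating one cross-correlation matrix in two ways. The proof takes a few lines and uses no tensor uniqueness result, whitening, orthogonality, eigenvectors, or permutations. The same identity also treats partially known variances. A three-node example shows that the condition originally stated for that case is insufficient, and a necessary and sufficient condition is given in its place.

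## I. Introduction

In neuroscience, finance, and social media, signals at the nodes of a network are often easier to observe than the links between them. SEMs connect the two by writing each nodal signal as a linear combination of the other signals and an exogenous input. A single correlation matrix of these signals does not, in general, reveal the directions of the links.

Shen, Baingana, and Giannakis [1] showed that several correlation matrices do. They stack the matrices from different time segments into a tensor and fit a constrained parallel factor (PARAFAC) model. Their main result [1, Thm. 2] states that this recovers the topology if the input variances are known and no two inputs have proportional variance profiles. The proof first invokes Kruskal's theorem [2] to determine the factors up to permutation and scaling. Two lemmas and a proposition then dispose of these ambiguities.

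The proof given here rests on one observation. Across segments, the correlation between the $i$th *recovered* input and the $j$th *true* input is a multiple of the $i$th variance profile, and also a multiple of the $j$th. For $i\neq j$, it must therefore vanish.

Several earlier arguments already avoid the general form of Kruskal's theorem.

- The case of two invertible factors goes back to Jennrich and Harshman [3]. Its usual proof divides the slices by an invertible combination of them and matches common eigenspaces; see [4, Lemma 1 and Cor. 2].
- For cyclic SEMs, [5, App. A] uses orthogonality relations to show that certain vectors are collinear. This determines the rows of a joint diagonalizer up to order and scale.
- The shortest route known to me normalizes the variances so that two solutions differ by an orthogonal matrix. It appears in source separation [6] and in identification through heteroskedasticity [7], where Milunovich [8] recently organized the theory around a single lemma.

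The present proof shares its entrywise comparison with the third route, but omits the normalization and the orthogonality argument. Remark 2 compares the two step by step. The use of two noncollinear profiles to force coefficients to vanish also occurs in the root-node test of Ouyang, Wang, and Seigal [9, Sec. 5]. The model, the estimator, and the row normalization that ends the proof are those of [1].

Sections II and III set up the model and the estimator. Section IV proves the main theorem and then turns to missing variances, and Section V concludes. Result numbers from [1] refer to its October 2016 arXiv version.

*Notation.* Matrices and vectors are real and set in bold. For a square matrix $\mathbf X$, $\mathrm{Diag}(\mathbf X)$ is its diagonal part, and $\mathbf X^{-\top}$ is the transpose of its inverse. The subvector of $\mathbf r$ indexed by a set $S$ is $\mathbf r[S]$. The Kruskal rank condition $\mathrm{kr}(\mathbf X)\ge2$ means that every two columns of $\mathbf X$ are linearly independent.

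## II. Preliminaries and Problem Statement

A directed network on $N\ge2$ nodes has an unknown adjacency matrix $\mathbf A$ with zero diagonal, where $a_{ij}\ne0$ indicates an edge from $j$ to $i$. Cycles are allowed. The outputs $\mathbf y_t$ and inputs $\mathbf x_t$ obey

$$
\mathbf y_t=\mathbf A\mathbf y_t+\mathbf B\mathbf x_t \tag{1}
$$

with $\mathbf B$ also unknown. The standing assumptions are those of [1].

**(as0)** Time is divided into $M$ segments, and $\mathbf R^x_m:=\mathbb E\{\mathbf x_t\mathbf x_t^\top\}$ is constant within segment $m$.

**(as1)** The entries of $\mathbf x_t$ have zero mean and are uncorrelated. Thus $\mathbf R^x_m$ is diagonal, with entries $\rho_{m1},\dots,\rho_{mN}\ge0$.

**(as2)** $\mathbf I-\mathbf A$ is invertible.

**(as3)** $\mathbf B$ is diagonal and invertible.

Call $\mathbf r_i:=[\rho_{1i},\dots,\rho_{Mi}]^\top$ the *variance profile* of input $i$, and let $\mathbf R^x:=[\mathbf r_1,\dots,\mathbf r_N]$. The matrix $\boldsymbol{\mathcal A}:=(\mathbf I-\mathbf A)^{-1}\mathbf B$ is invertible, and $\mathbf y_t=\boldsymbol{\mathcal A}\mathbf x_t$. The output correlation matrix in segment $m$ is therefore

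$$
\mathbf R^y_m=\boldsymbol{\mathcal A}\mathbf R^x_m\boldsymbol{\mathcal A}^\top. \tag{2}
$$

Let $\Omega_i\subseteq\{1,\dots,M\}$ be the set of segments in which the variance of input $i$ is known.

**Problem statement:** Determine $\mathbf A$ from $\{\mathbf R^y_m\}_{m=1}^M$ and $\{\mathbf r_i[\Omega_i]\}_{i=1}^N$.

## III. The Tensor Factorization Approach

Written slice by slice, the constrained PARAFAC problem of [1] is

$$
\min_{\mathbf Z,\mathbf C}\ \sum_{m=1}^M\big\|\mathbf R^y_m-\mathbf Z\mathbf C_m\mathbf Z^\top\big\|_F^2
\quad\text{s.t.}\quad \mathbf c_i[\Omega_i]=\mathbf r_i[\Omega_i]\ \ \forall i. \tag{P1}
$$

Here $\mathbf Z\in\mathbb R^{N\times N}$, $\mathbf C=[\mathbf c_1,\dots,\mathbf c_N]\in\mathbb R^{M\times N}$, and $\mathbf C_m$ is the diagonal matrix formed from row $m$ of $\mathbf C$. Algorithm 1 of [1] solves (P1) and forms the estimate

$$
\hat{\mathbf A}=\mathbf I-\big(\mathrm{Diag}(\mathbf Z^{-1})\big)^{-1}\mathbf Z^{-1}. \tag{3}
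$$

As in the proofs of [1], identifiability concerns exact correlations and global minimizers, before any thresholding of $\hat{\mathbf A}$.

**Definition 1.** $\mathbf A$ is *uniquely identified* if, for every minimizer of (P1), the estimate (3) is well defined and equals $\mathbf A$.

The pair $(\boldsymbol{\mathcal A},\mathbf R^x)$ is feasible and has zero cost. Hence the minimizers are exactly the feasible pairs satisfying

$$
\mathbf Z\mathbf C_m\mathbf Z^\top=\boldsymbol{\mathcal A}\mathbf R^x_m\boldsymbol{\mathcal A}^\top,\qquad m=1,\dots,M. \tag{4}
$$

## IV. Identifiability

### A. Fully known $\mathbf R^x$

The following is Theorem 2 of [1].

**Theorem 1.** *Under (as0)–(as3), if $\mathbf R^x$ is known and $\mathrm{kr}(\mathbf R^x)\ge2$, then $\mathbf A$ is uniquely identified.*

**Proof:** Every minimizer satisfies (4) with $\mathbf C_m=\mathbf R^x_m$. No profile is zero, so the diagonal matrix $\sum_m\mathbf R^x_m$ is invertible. Summing (4) over $m$ then shows that $\mathbf Z$ is invertible.

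Multiply (4) by $\mathbf Z^{-1}$ on the left and $\boldsymbol{\mathcal A}^{-\top}$ on the right. With $\mathbf P:=\mathbf Z^{-1}\boldsymbol{\mathcal A}$ and $\mathbf Q:=\mathbf Z^\top\boldsymbol{\mathcal A}^{-\top}$, this gives $\mathbf R^x_m\mathbf Q=\mathbf P\mathbf R^x_m$. Collecting entry $(i,j)$ over all $m$ yields

$$
q_{ij}\,\mathbf r_i=p_{ij}\,\mathbf r_j. \tag{5}
$$

For $i\ne j$, the two profiles are linearly independent, so $p_{ij}=0$.

Hence $\mathbf Z^{-1}=\mathbf P\mathbf B^{-1}(\mathbf I-\mathbf A)$, with $\mathbf P\mathbf B^{-1}$ diagonal and invertible. Since $\mathbf I-\mathbf A$ has unit diagonal, $\mathrm{Diag}(\mathbf Z^{-1})=\mathbf P\mathbf B^{-1}$, and (3) returns $\mathbf A$. ∎

**Remark 1 (Interpretation).** The recovered inputs are $\hat{\mathbf x}_t:=\mathbf Z^{-1}\mathbf y_t$, so that $\hat{\mathbf x}_t=\mathbf P\mathbf x_t$ and $\mathbf x_t=\mathbf Q^\top\hat{\mathbf x}_t$. Both sides of (5) list the correlation $\mathbb E\{\hat x_{it}x_{jt}\}$ segment by segment. The right side expands $\hat x_{it}$ in the true inputs, while the left side expands $x_{jt}$ in the recovered ones.

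**Remark 2 (What is saved).** Adapted to Theorem 1, the normalization route of [6]–[8] runs as follows.

1. With $\mathbf S:=\sum_m\mathbf R^x_m$, pass to $\boldsymbol\Lambda_m:=\mathbf S^{-1}\mathbf R^x_m$ and $\mathbf U:=\mathbf S^{-1/2}\boldsymbol{\mathcal A}^{-1}\mathbf Z\mathbf S^{1/2}$, and verify that $\mathbf U\boldsymbol\Lambda_m\mathbf U^\top=\boldsymbol\Lambda_m$.
2. Sum over $m$ to show that $\mathbf U$ is orthogonal, and deduce that $\mathbf U\boldsymbol\Lambda_m=\boldsymbol\Lambda_m\mathbf U$.
3. Show that $\mathrm{kr}(\mathbf R^x)\ge2$ makes the normalized profiles distinct.
4. Compare entries to see that $\mathbf U$ is diagonal.
5. Undo the normalization, and evaluate (3).

The purpose of the normalization is to put the *same* matrix on both sides of $\boldsymbol\Lambda_m$. Identity (5) shows that this is unnecessary, since linear independence forces $p_{ij}=0$ whatever $q_{ij}$ may be. Steps 1 and 3 and the first half of Step 5 disappear, and Step 2 is needed only for invertibility.

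### B. Partially known $\mathbf R^x$

Now let the sets $\Omega_i$ be arbitrary, and suppose that no profile is zero. Summing (4) again shows that $\mathbf Z$ is invertible. The same multiplication gives $\mathbf C_m\mathbf Q=\mathbf P\mathbf R^x_m$, that is,

$$
q_{ij}\,\mathbf c_i=p_{ij}\,\mathbf r_j\qquad\forall i,j. \tag{6}
$$

**Corollary 1.** *If $\mathbf r_i[\Omega_i]$ and $\mathbf r_j[\Omega_i]$ are linearly independent for every ordered pair $i\ne j$, then $\mathbf A$ is uniquely identified. In particular, it suffices that every two profiles $\mathbf r_i,\mathbf r_j$ be linearly independent on $\Omega_i\cap\Omega_j$.*

**Proof:** The hypothesis excludes zero profiles. Restricted to $\Omega_i$, (6) reads $q_{ij}\mathbf r_i[\Omega_i]=p_{ij}\mathbf r_j[\Omega_i]$. Thus $\mathbf P$ is diagonal, and the last paragraph of the proof of Theorem 1 applies. ∎

Theorem 3 of [1] asserts the same conclusion from independence on the *union* $\Omega_i\cup\Omega_j$. Its proof [1, App. D] applies the constraint on column $j$ over this union, although the constraint holds only on $\Omega_j$. The assertion is false as stated. The following example uses the known cycle-reversal ambiguity of linear SEMs [10].

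**Example 1.** Let $N=M=3$, with node indices taken modulo 3. Set $\Omega_i=\{i\}$, $\rho_{ii}=1$, and $\rho_{mi}=4$ for $m\ne i$. On $\Omega_i\cup\Omega_j$, the two profiles are $[1,4]^\top$ and $[4,1]^\top$, so the union condition holds. Consider the directed cycle

$$
y_{it}=\tfrac12\,y_{i+1,t}+x_{it}.
$$

Solving each equation for the other output gives

$$
y_{it}=2\,y_{i-1,t}-4\,x'_{it},\qquad x'_{it}:=\tfrac12\,x_{i-1,t}.
$$

Both models satisfy (as0)–(as3), with $\det(\mathbf I-\mathbf A)$ equal to $7/8$ and $-7$, respectively. Their outputs are identical. Their known variances also agree, because $x'_{it}$ has variance $4/4=1$ in segment $i$. No method can distinguish the two models from the given data, yet every edge has been reversed.

To state the exact condition, define a directed graph $\mathcal H$ on $\{1,\dots,N\}$. For $i\ne j$, it has an arc $i\to j$ whenever

$$
\mathbf r_i[\Omega_i]=\lambda\,\mathbf r_j[\Omega_i]\quad\text{for some }\lambda>0. \tag{7}
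$$

Such an arc means that a rescaled input $j$ matches all that is known about input $i$. If $\Omega_i$ is empty, (7) holds for every $j$.

**Theorem 2.** *Under (as0)–(as3), $\mathbf A$ is uniquely identified if and only if no profile is zero and $\mathcal H$ has no directed cycle.*

**Proof:** See the Appendix.

**Remark 3.** Necessity in Theorem 2 refers to Definition 1, which requires every minimizer of (P1) to succeed. A modified estimator might discard some minimizers, for instance those for which (3) is undefined. This would not help in Example 1, where both solutions are valid SEMs.

## V. Conclusions

Identifiability of a directed topology from known input variances follows from the single identity $q_{ij}\mathbf r_i=p_{ij}\mathbf r_j$, to which the Kruskal rank hypothesis applies directly. The identity leaves the variances in their original units, so it can also be restricted to the segments where they are known. This yields a corrected and exact condition for partially known variances. A natural next step is to bound the estimation error when sample correlations make the identity only approximate.

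## Appendix

### A. Proof of sufficiency in Theorem 2

Two nonzero, nonnegative, linearly dependent profiles are positive multiples of each other, and would form a cycle of length two in $\mathcal H$. The profiles are therefore pairwise linearly independent.

Take any minimizer of (P1). If $p_{ij}\ne0$, then (6) makes $\mathbf r_j$ a multiple of $\mathbf c_i$. For fixed $i$, this can hold for at most one $j$. Since $\mathbf P$ is invertible, its nonzero entries are exactly the $p_{i\sigma(i)}$, for some permutation $\sigma$.

Because $\mathbf Q=\mathbf P^{-\top}$, one has $q_{i\sigma(i)}=1/p_{i\sigma(i)}$, and (6) becomes

$$
\mathbf c_i=p_{i\sigma(i)}^2\,\mathbf r_{\sigma(i)}.
$$

Restricting to $\Omega_i$ shows that $i\to\sigma(i)$ is an arc of $\mathcal H$ whenever $\sigma(i)\ne i$. As $\mathcal H$ has no directed cycle, $\sigma$ is the identity. Thus $\mathbf P$ is diagonal, and the last paragraph of the proof of Theorem 1 gives $\hat{\mathbf A}=\mathbf A$. ∎

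### B. Proof of necessity in Theorem 2

Let $\boldsymbol\alpha_i$ and $\mathbf z_i$ denote the columns of $\boldsymbol{\mathcal A}$ and $\mathbf Z$. Suppose first that $\mathbf r_j=\mathbf 0$. Take $\mathbf C=\mathbf R^x$, and obtain $\mathbf Z$ from $\boldsymbol{\mathcal A}$ by setting column $j$ to zero. This pair is a minimizer for which (3) is undefined.

Suppose next that $\mathcal H$ has a directed cycle. Let $\sigma$ send each node on the cycle to its successor and fix all other nodes. On the cycle, let $\lambda_i>0$ satisfy (7) for the arc $i\to\sigma(i)$. Elsewhere, let $\lambda_i=1$. Set

$$
\mathbf z_i=\lambda_i^{-1/2}\boldsymbol\alpha_{\sigma(i)},\qquad \mathbf c_i=\lambda_i\mathbf r_{\sigma(i)}.
$$

This pair is feasible by (7). It satisfies (4) because

$$
\sum_i c_{mi}\,\mathbf z_i\mathbf z_i^\top=\sum_i\rho_{m\sigma(i)}\,\boldsymbol\alpha_{\sigma(i)}\boldsymbol\alpha_{\sigma(i)}^\top=\mathbf R^y_m.
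$$

It is therefore a minimizer, and $\mathbf Z^{-1}\boldsymbol{\mathcal A}$ is not diagonal, since $\sigma$ is not the identity.

If (3) were well defined and equal to $\mathbf A$, then $\mathbf Z^{-1}=\mathrm{Diag}(\mathbf Z^{-1})(\mathbf I-\mathbf A)$. This would make $\mathbf Z^{-1}\boldsymbol{\mathcal A}=\mathrm{Diag}(\mathbf Z^{-1})\mathbf B$ diagonal, a contradiction. ∎
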